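\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathscr{T}}
\newcommand{\Rad}{\mathcal{R}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Short Proofs for Policy Evaluation and Optimization\\ with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two theorems underlying Kallus and Zhou's kernel method for continuous treatments: the expansion of the estimator's bias and variance, and the uniform generalization bound.
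We prove the expansion by averaging over contexts before smoothing. Each of its two parts then reduces to dominated convergence for a bounded function of one real variable.
As printed, the expansion lacks an overlap condition. Our proof gives the necessary and sufficient one, which follows from the authors' own assumption of bounded weights.
We prove the generalization bound, with its stated constants, from one inequality between two observations. A single pass through the sample replaces the usual combination of symmetrization, the contraction principle and McDiarmid's inequality.
Both proofs are self-contained.
\end{abstract}

\section{Introduction}

A rule that assigns a dose to each patient, or a price to each customer, often has to be judged from records made under a different rule. When the treatment is continuous, no record matches the new rule exactly. Kallus and Zhou \cite{kz18} therefore weight each record by a kernel in the distance between the recorded and the proposed treatment, and divide by the propensity.

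Their analysis rests on an expansion of the bias and variance of this estimator \cite[Thm.~1]{kz18}, which gives the optimal bandwidth and consistency. Combined with a uniform generalization bound \cite[Thm.~5]{kz18}, it also gives the regret of the learned policy. The original proof of the expansion develops a conditional density, and then a quotient of two conditional densities, to second order inside multiple integrals. The proof of the generalization bound invokes general theorems on empirical processes.

We give short direct proofs of both results. In Sec.~\ref{sec-methods} we introduce two functions of one variable, obtained by shifting the policy by a constant. In Sec.~\ref{sec-analysis} we read the bias and variance off these functions. In Sec.~\ref{sec-opt} we obtain the generalization bound by exchanging one observation at a time. In Sec.~\ref{sec-examples} we show that the expansion is false under its printed hypotheses alone, so the overlap condition in our statement cannot be omitted.

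\section{Policy Evaluation Methodology}\label{sec-methods}

\subsection{Problem Setup and Notation}

The data $z_i=(x_i,t_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,T,Y)$. Here $X$ is a context, $T\in\mathcal T\subseteq\R$ is a treatment, and $Y=Y(T)$ is the realized potential outcome. We write $q(t\mid x)$ for the conditional density of $T$ and $f(y\mid t,x)$ for that of $Y$. The propensities $Q_i=q(t_i\mid x_i)$ are known. We regard both densities as functions of $t\in\R$, since the proof in \cite{kz18} integrates over the whole line. Outside $\mathcal T$ we have $q=0$, and $f$ may be any density on the range of the outcome.

A policy $\tau$ maps contexts to treatments and has value $V_\tau=\E[Y(\tau(X))]$. As in \cite{kz18}, we use unconfoundedness only to read $f(\cdot\mid t,x)$ as the density of the outcome when treatment $t$ is assigned in context $x$. Thus $V_\tau=\E\int y f(y\mid\tau(X),X)\,dy$. We write $\E[U;A]$ for the integral of $U$ over the event $A$.

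\subsection{Related Work}

Smoothing in the treatment was used for dose finding in \cite{czk16}. The mean of a smoothed estimator can be viewed as the value of a randomized policy, and \cite{klsz20} builds on this view. Expansions for doubly robust estimators are given in \cite{cl20,ku20}. The failure of inverse weighting without positivity is studied in \cite{zc25}. In our examples, by contrast, positivity holds uniformly at the policy itself.

The shortest earlier derivation of the bias that we know is that of Kallus and Uehara \cite[App.~D.1.3]{ku20}. They change variables and expand the conditional mean separately in each context. They assume a compact treatment space, bounded inverse propensities, and a response and propensity that are twice continuously differentiable. We use the same change of variables, and our last step is the limit argument of Bochner and Parzen \cite{p62}. What differs is the order of the operations. Once contexts are averaged out and small propensities are set aside, only two bounded scalar functions remain, and the variance requires no expansion. The saving over \cite{ku20} lies in the control of the remainders and in the hypotheses, since the leading terms were already quick to compute.

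The bound of \cite[Thm.~5]{kz18} is derived from \cite[Thm.~8]{bm02} and \cite[Thm.~4.12]{lt91}. Written out, this route has three stages: a martingale argument for McDiarmid's inequality \cite{m89}, symmetrization with a ghost sample and sign flips, and an induction for the contraction principle. Recent expositions still treat symmetrization and contraction as separate results \cite{bss26,jwyz26}. We replace the three stages by one induction, borrowing two devices. Pairing two suprema to absorb an absolute value comes from proofs of the contraction principle \cite{mz03,m16}. A potential made of an observed past and a Rademacher future comes from the relaxations of Rakhlin, Shamir and Sridharan \cite{rss12}. For VC classes, \cite{afx24} obtains a better dependence on the bandwidth using Talagrand's inequality. We do not pursue that improvement.

\subsection{The Estimator and Shifted Policies}

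For a bandwidth $h>0$, the estimator of \cite{kz18} is
\[
\hat v_\tau=\frac1{nh}\sum_{i=1}^nK\Big(\frac{\tau(x_i)-t_i}{h}\Big)\frac{y_i}{Q_i}.
\]
The kernel satisfies $\int K=1$ and $\int uK(u)\,du=0$. These integrals converge absolutely, as do $\kappa_2(K)=\int u^2K(u)\,du$ and $R(K)=\int K^2$. The kernel need not be nonnegative, even, or compactly supported.

Shift the policy by a constant $s$, and consider the following functions of $X$:
\[
q_s=q(\tau(X)-s\mid X),\qquad f_s(y)=f(y\mid\tau(X)-s,X),\qquad r_p(s)=\int y^pf_s(y)\,dy .
\]
With $a$ the constant in Assumption~\ref{a4} below, put
\[
V(s)=\E[r_1(s)],\qquad W(s)=\E\Big[\frac{r_2(s)}{q_s};\ q_s\ge\frac a2\Big].
\]
Thus $V(s)$ is the value of the shifted policy, and $V(0)=V_\tau$. The kernel may also reach treatments that are never logged, or only rarely. Their contributions are
\[
\Gamma_h=\int K(u)\,\E\big[r_1(hu);\ q_{hu}=0\big]\,du,\qquad
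\Delta_h=\int K(u)^2\,\E\Big[\frac{r_2(hu)}{q_{hu}};\ 0<q_{hu}<\frac a2\Big]\,du .
\]
Both are zero if the propensity is at least $a/2$ throughout the kernel's window. In general $\Delta_h$ may be infinite.

\section{Off-Policy Evaluation Analysis}\label{sec-analysis}

\subsection{Bias and Variance from Shifted Policies}

We number the assumptions as in \cite{kz18}. Conditions involving $x$ are required for almost every $x$.

\begin{assumption}\label{a1}
The densities $f$ and $q$ exist.
\end{assumption}

\begin{assumption}\label{a2}
For some $\rho>0$, on the band $|t-\tau(x)|\le\rho$, the density $q$ is differentiable in $t$ and $f$ is twice differentiable in $t$. On this band $|\partial_t^2f(y\mid t,x)|\le G(x,y)$, where $\bar G=\E\int G(X,y)\,dy<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
All outcomes lie in $[-M_y,M_y]$. Integrals in $y$ are taken over this interval.
\end{assumption}

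\begin{assumption}\label{a4}
There is a constant $a>0$ with $q(\tau(x)\mid x)\ge a$.
\end{assumption}

\begin{assumption}\label{a5}
For each $t$, $Y(t)$ and $T$ are conditionally independent given $X$.
\end{assumption}

Kallus and Zhou do not list a bound on $\partial_t^2f$ among their assumptions, but they assume a constant bound in their proof \cite[App.~7.1]{kz18}. A constant $G$ is integrable by Assumption~\ref{a3}, so the hypotheses above are no stronger than theirs. Define
\[
C_b=\kappa_2(K)\,\E\Big[\int\frac y2\,\partial_t^2f(y\mid\tau(X),X)\,dy\Big],\qquad
C_v=R(K)\,\E\Big[\frac{\E[Y^2\mid T=\tau(X),X]}{q(\tau(X)\mid X)}\Big].
\]

\begin{theorem}\label{thm-bias}
Under Assumptions \ref{a1}--\ref{a5}, as $h\to0$ and uniformly in $n$,
\begin{align*}
\Bias(\tau)&:=\E[\hat v_\tau]-V_\tau=C_bh^2-\Gamma_h+o(h^2),\\
\Var(\tau)&:=\E\big[(\hat v_\tau-\E\hat v_\tau)^2\big]=\frac{C_v+\Delta_h}{nh}+o\Big(\frac1{nh}\Big).
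\end{align*}
In particular, the expansions of Kallus and Zhou,
\begin{equation}\label{eq-kz}
\Bias(\tau)=C_bh^2+o(h^2),\qquad
\Var(\tau)=\frac{C_v}{nh}+O\Big(\frac{h^4}n\Big)+o\Big(\frac1{nh}\Big),
\end{equation}
hold if and only if $\Gamma_h=o(h^2)$ and $\Delta_h\to0$.
\end{theorem}

\begin{proof}[Proof outline]
Apart from $\Gamma_h$ and $\Delta_h$, the first two moments of a summand are $\int K(u)V(hu)\,du$ and $h^{-1}\int K(u)^2W(hu)\,du$. Write $V(s)=V_\tau+\beta s+s^2g(s)$, where $\beta=V'(0)$. Both $g$ and $W$ are bounded and continuous at $0$, so dominated convergence applies. The full proof is in Appendix~\ref{pf-bias}.
\end{proof}

Under these assumptions, the theorem proves \eqref{eq-kz} in every case in which it is true. The condition holds in the usual settings.

\begin{corollary}\label{cor-overlap}
Under Assumptions \ref{a1}--\ref{a5}, each of the following implies \eqref{eq-kz}:
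\begin{enumerate}
\item[(i)] the weights $1/Q_i$ are bounded, as in \cite[Assumption~6]{kz18};
\item[(ii)] $K$ has bounded support, and $q$ is bounded below by a positive constant on a band of fixed width around $\tau$, as happens when $\partial_tq$ is bounded;
\item[(iii)] $K$ is the standard Gaussian density and $T\mid X\sim N(\mu(X),\eta^2)$ for a constant $\eta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof outline]
Only the tails of the kernel contribute to $\Gamma_h$, and the integrand of $\Delta_h$ is dominated. See Appendix~\ref{pf-overlap}.
\end{proof}

\subsection{Mean Squared Error and Consistency}

The other evaluation results of \cite{kz18} now follow.

\begin{corollary}\label{cor-mse}
Whenever \eqref{eq-kz} holds,
\[
\E\big[(\hat v_\tau-V_\tau)^2\big]=C_b^2h^4+\frac{C_v}{nh}+o\Big(h^4+\frac1{nh}\Big).
\]
If $C_b\neq0$, the sum of the two leading terms is smallest at $h^*=\big(C_v/(4C_b^2n)\big)^{1/5}$.
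\end{corollary}

\begin{proof}
Add the squared bias to the variance, and solve $4C_b^2h^3=C_v/(nh^2)$.
\end{proof}

Consistency needs no further overlap condition. It holds even when the variance is infinite.

\begin{corollary}\label{cor-cons}
Under Assumptions \ref{a1}--\ref{a5}, if $h\to0$ and $nh\to\infty$, then $\hat v_\tau\to V_\tau$ in probability. The same holds for the self-normalized estimator $\hat v_\tau/\hat w_\tau$, where $\hat w_\tau$ is $\hat v_\tau$ with each $y_i$ replaced by $1$.
\end{corollary}

\begin{proof}[Proof outline]
The terms with $Q_i<a/2$ are negligible in $L^1$, and the remaining terms have vanishing variance. See Appendix~\ref{pf-cons}.
\end{proof}

\section{Continuous Policy Optimization}\label{sec-opt}

To learn a policy by minimizing $\hat v_\tau$ over a class $\Pol$, we need the estimate to be accurate for the whole class at once. We keep the normalization of \cite{kz18},
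\[
\Rad(\Pol)=\E\sup_{\tau\in\Pol}\Big|\frac2n\sum_{i=1}^n\sigma_i\tau(x_i)\Big|,
\]
where the $\sigma_i$ are independent uniform signs, independent of the data. As there, suprema over $\Pol$ are taken to be measurable. This is automatic for a countable class.

\subsection{Generalization and Regret}

\begin{assumption}\label{a6}
Almost surely, $|y_i|\le M_y$ and $1/Q_i\le M_Q$.
\end{assumption}

\begin{assumption}\label{a7}
The kernel is $L_K$-Lipschitz and $|K|\le M_K$.
\end{assumption}

\begin{theorem}\label{thm-opt}
Under Assumptions \ref{a6} and \ref{a7}, for all $n\ge1$, $h>0$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$, simultaneously for all $\tau\in\Pol$:
\[
|V_\tau-\hat v_\tau|\le\frac{L_KM_QM_y}{h^2}\,\Rad(\Pol)+\frac{M_yM_QM_K}{h}\sqrt{\frac{2\log(2/\delta)}n}+|\Bias(\tau)| .
\]
\end{theorem}

\begin{proof}[Proof outline]
Each summand is Lipschitz in $\tau(x_i)$, with constant $L=L_KM_QM_y/h^2$. Adding the Lipschitz inequalities at two independent observations shows that replacing one centered summand by $2L\sigma_i\tau(x_i)$ cannot decrease an expected supremum. Making these replacements in turn gives a supermartingale, to which Chernoff's method applies. The full proof is in Appendix~\ref{pf-opt}.
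\end{proof}

This is \cite[Thm.~5]{kz18} with the same constants. We use neither smoothness of the densities nor the lower bound $1/Q_i\ge1$ assumed there.

\begin{corollary}\label{cor-regret}
Suppose Assumptions \ref{a1}--\ref{a7} hold for every $\tau\in\Pol$, with common $\rho$ and $G$. If $\hat\tau$ minimizes $\hat v_\tau$ and $\tau^*$ minimizes $V_\tau$ over $\Pol$, then
\[
V_{\hat\tau}-V_{\tau^*}=O_p\Big(\frac{\Rad(\Pol)}{h^2}+\frac1{h\sqrt n}+h^2\Big).
\]
\end{corollary}

\begin{proof}[Proof outline]
The bound on $g$ makes the bias $O(h^2)$ uniformly over $\Pol$. See Appendix~\ref{pf-regret}.
\end{proof}

\section{Examples}\label{sec-examples}

Each example below satisfies Assumptions 1--5 as printed in \cite{kz18}, with densities that are smooth in $t$ on the whole line, and each violates \eqref{eq-kz}. The first two also satisfy our Assumption~\ref{a2}, with $G=0$. Throughout, $X\sim\Unif(0,1)$, $\tau\equiv0$, $h\le1$, $K(u)=\frac34(1-u^2)_+$, and $\phi$ is the standard normal density.

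\subsection{Rarely Logged Treatments}

Let the outcome be uniform on $[0,1]$ and independent of $(X,T)$, and take
\[
q(t\mid x)=\phi(t)\,\frac{(t-x)^2}{t^2+x^2}=\phi(t)\Big(1-\frac{2tx}{t^2+x^2}\Big).
\]
This is a density because the last fraction is odd in $t$, and $q(0\mid x)=\phi(0)$. When $x<h$, the function $K(t/h)^2/q(t\mid x)$ has a double pole at $t=x$. Hence $\Var(\tau)=\infty$ for every $n$ and $h$.

\subsection{Unlogged Treatments}

Keep the same outcome and take $q(t\mid x)=b(t/x)/x$, where $b$ is a smooth density that is positive exactly on $(-1,1)$. Then $q(0\mid x)\ge b(0)$ and $C_b=0$, but
\[
\Bias(\tau)=-\Gamma_h=-\frac12\int K(u)\,\Prob(X\le h|u|)\,du=-\frac{3h}{16}.
\]

\subsection{Unbounded Curvature}

Take $q(t\mid x)=\phi(t)$ and $f(y\mid t,x)=\frac12\big(1+y\,\psi(t/x)\big)$ on $[-1,1]$, where $\psi(u)=u^4/(1+u^4)$. Again $C_b=0$. Since $\psi$ is nonnegative and increases with $|u|$, restricting to $X\le h$ gives
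\[
\Bias(\tau)=\frac13\,\E\int K(u)\,\psi(hu/X)\,du\ \ge\ \frac h3\int K(u)\psi(u)\,du .
\]
So the bound on $\partial_t^2f$ assumed in the original proof cannot simply be dropped.

\section{Conclusion}

The bias and variance of the kernel estimator are determined by two scalar functions of a shift in the policy, together with two explicit terms that measure poor overlap. Its uniform generalization bound follows from one exchange inequality applied once to each observation. These two arguments recover the bandwidth, consistency and regret results of \cite{kz18} without appeal to empirical process theory.

\begin{thebibliography}{99}\small

\bibitem{afx24}
Chunrong Ai, Yue Fang, and Haitian Xie.
Data-driven policy learning for continuous treatments.
arXiv:2402.02535, 2024.

\bibitem{bss26}
Afonso S. Bandeira, Amit Singer, and Thomas Strohmer.
Mathematics of data science.
arXiv:2607.11938, 2026.

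\bibitem{bm02}
Peter Bartlett and Shahar Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 2002.

\bibitem{czk16}
Guanhua Chen, Donglin Zeng, and Michael Kosorok.
Personalized dose finding using outcome weighted learning.
\emph{Journal of the American Statistical Association}, 2016.

\bibitem{cl20}
Kyle Colangelo and Ying-Ying Lee.
Double debiased machine learning nonparametric inference with continuous treatments.
arXiv:2004.03036, 2020.

\bibitem{h63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 1963.

\bibitem{jwyz26}
Yuling Jiao, Peiying Wu, Jerry Zhijian Yang, and Pingwen Zhang.
Error analysis of deep learning.
arXiv:2611.23321, 2026.

\bibitem{ku20}
Nathan Kallus and Masatoshi Uehara.
Doubly robust off-policy value and gradient estimation for deterministic policies.
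arXiv:2006.03900, 2020.

\bibitem{kz18}
Nathan Kallus and Angela Zhou.
Policy evaluation and optimization with continuous treatments.
\emph{Proceedings of AISTATS}, 2018. arXiv:1802.06037.

\bibitem{klsz20}
Akshay Krishnamurthy, John Langford, Aleksandrs Slivkins, and Chicheng Zhang.
Contextual bandits with continuous actions: Smoothing, zooming, and adapting.
\emph{Journal of Machine Learning Research}, 2020. arXiv:1902.01520.

\bibitem{lt91}
Michel Ledoux and Michel Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{m16}
Andreas Maurer.
A vector-contraction inequality for Rademacher complexities.
arXiv:1605.00251, 2016.

\bibitem{m89}
Colin McDiarmid.
On the method of bounded differences.
\emph{Surveys in Combinatorics}, 1989.

\bibitem{mz03}
Ron Meir and Tong Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 2003.

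\bibitem{p62}
Emanuel Parzen.
On estimation of a probability density function and mode.
\emph{Annals of Mathematical Statistics}, 1962.

\bibitem{rss12}
Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan.
Relax and localize: From value to algorithms.
arXiv:1204.0870, 2012.

\bibitem{s47}
Henry Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 1947.

\bibitem{zc25}
Yikun Zhang and Yen-Chi Chen.
Doubly robust inference on causal derivative effects for continuous treatments.
arXiv:2501.06969, 2025.

\end{thebibliography}

\section{Appendix}

\subsection{Bias and Variance: Proof of Theorem \ref{thm-bias}}\label{pf-bias}

\begin{proof}
\textbf{Exact moments.} The estimator is the average of $n$ independent copies of
\[
Z=\frac1h\,K\Big(\frac{\tau(X)-T}h\Big)\frac{Y}{q(T\mid X)}.
\]
Integrate $Z^p$ against $fq$ and substitute $T=\tau(X)-hu$. One factor of $q$ cancels wherever $q>0$, so
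\begin{equation}\label{eq-moments}
\E Z=\int K(u)V(hu)\,du-\Gamma_h,\qquad h\,\E Z^2=\int K(u)^2W(hu)\,du+\Delta_h .
\end{equation}
The order of integration is immaterial because $\E|Z|\le M_y\int|K|$ and $Z^2\ge0$.

\textbf{Variance.} We have $0\le W\le2M_y^2/a$. As $s\to0$, almost surely $q_s\to q_0\ge a$. Also $r_2(s)\to r_2(0)$, because $\int|f_s-f_0|=2\int(f_0-f_s)_+\to0$ by domination with $f_0$ (Scheff\'e's argument \cite{s47}). Hence $W(s)\to W(0)$ by bounded convergence. Dominated convergence in \eqref{eq-moments} now gives
\[
nh\Var(\tau)=h\,\E Z^2-h(\E Z)^2=R(K)W(0)+\Delta_h+o(1)=C_v+\Delta_h+o(1).
\]

\textbf{Bias.} Let primes denote derivatives in $s$, and put $e_s=f_s-f_0-sf_0'$. By Taylor's theorem, $|e_s|\le Gs^2/2$ for $|s|\le\rho$, and $e_s/s^2\to f_0''/2$ as $s\to0$. The bound at $s=\rho$ gives $\E\int|f_0'|\,dy\le2/\rho+\bar G\rho/2$, so $\beta=\E\int yf_0'\,dy$ is finite. By dominated convergence,
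\[
g(s):=\frac{V(s)-V_\tau-\beta s}{s^2}=\E\int y\,\frac{e_s}{s^2}\,dy\ \longrightarrow\ \E\int\frac y2\,f_0''\,dy=:g(0).
\]
Moreover $|g|\le M_y\bar G/2$ on $[-\rho,\rho]$, and $|g|\le2M_y/\rho^2+|\beta|/\rho$ elsewhere because $|V|\le M_y$. Since $\int K=1$ and $\int uK(u)\,du=0$, equation \eqref{eq-moments} and dominated convergence give
\begin{equation}\label{eq-bias}
\frac{\Bias(\tau)+\Gamma_h}{h^2}=\int u^2K(u)\,g(hu)\,du\ \longrightarrow\ \kappa_2(K)\,g(0)=C_b .
\end{equation}

Neither limit involves $n$. The equivalence in the theorem follows because $h^4/n=o(1/(nh))$.
\end{proof}

\subsection{Overlap Conditions: Proof of Corollary \ref{cor-overlap}}\label{pf-overlap}

\begin{proof}
In each case $q>0$ on the band of Assumption~\ref{a2}, after decreasing $\rho$ in case (ii). To see this in case (i), let $1/Q_i\le M_Q$. For almost every $x$, the set $\{t:0<q(t\mid x)<1/M_Q\}$ is null. Since $q$ is continuous on the band and positive at its center, the intermediate value theorem forces $q\ge1/M_Q$ on the whole band. In all cases, therefore,
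\begin{equation}\label{eq-gamma}
|\Gamma_h|\le M_y\int_{|u|>\rho/h}|K(u)|\,du\le\frac{M_yh^2}{\rho^2}\int_{|u|>\rho/h}u^2|K(u)|\,du=o(h^2).
\end{equation}

For almost every $(X,u)$, the integrand of $\Delta_h$ is zero for small $h$, because $q_{hu}\to q_0\ge a$. In cases (i) and (ii) it is at most a constant times $K(u)^2$ for small $h$. In case (iii), Assumption~\ref{a4} bounds $|\tau(X)-\mu(X)|$, so $q_s\ge ce^{-s^2/\eta^2}$ for a constant $c>0$. For $h\le\eta/2$ the integrand is then at most a constant times $e^{-3u^2/4}$. In each case $\Delta_h\to0$ by dominated convergence.
\end{proof}

\subsection{Consistency: Proof of Corollary \ref{cor-cons}}\label{pf-cons}

\begin{proof}
By dominated convergence, $\varepsilon_h=\int|K(u)|\,\Prob(q_{hu}<a/2)\,du\to0$. Since $|\Gamma_h|\le M_y\varepsilon_h$, Theorem~\ref{thm-bias} gives $\E\hat v_\tau\to V_\tau$. Let $\tilde v_\tau$ be $\hat v_\tau$ with the terms having $Q_i<a/2$ set to zero. The substitution that proved \eqref{eq-moments} gives
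\[
\E|\hat v_\tau-\tilde v_\tau|\le M_y\varepsilon_h,\qquad
\E\big[(\tilde v_\tau-\E\tilde v_\tau)^2\big]\le\frac{2M_y^2R(K)}{a\,nh}.
\]
Hence $\E|\hat v_\tau-V_\tau|\to0$. The same two bounds hold for $\hat w_\tau$ with $1$ in place of $M_y$, and $|\E\hat w_\tau-1|\le\varepsilon_h$. Thus $\hat w_\tau\to1$ in probability, and the ratio converges to $V_\tau$.
\end{proof}

\subsection{Generalization: Proof of Theorem \ref{thm-opt}}\label{pf-opt}

\begin{proof}
We may assume $\Rad(\Pol)<\infty$. Averaging over $\sigma_2,\dots,\sigma_n$ then gives $\E\sup_\tau|\tau(X)|\le n\Rad(\Pol)/2$, so all suprema below are integrable. Write $\hat v_\tau=\frac1n\sum_i\ell_\tau(z_i)$ and $\bar\ell_\tau=\ell_\tau-\E\hat v_\tau$, where $\ell_\tau(x,t,y)=K((\tau(x)-t)/h)\,y/(h\,q(t\mid x))$. For observations $z=(x,t,y)$ obeying Assumption~\ref{a6}, and for all $\tau,\pi\in\Pol$,
\[
|\ell_\tau(z)|\le B:=\frac{M_yM_QM_K}h,\qquad
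|\ell_\tau(z)-\ell_\pi(z)|\le L\,|\tau(x)-\pi(x)|,\quad L:=\frac{L_KM_QM_y}{h^2}.
\]

\textbf{One exchange.} We claim that for every bounded $A:\Pol\to\R$,
\begin{equation}\label{eq-exchange}
\E\sup_\tau\big\{A(\tau)+\bar\ell_\tau(z_1)\big\}\le\E\sup_\tau\big\{A(\tau)+2L\sigma_1\tau(x_1)\big\}.
\end{equation}
The right side equals $\E D(x_1)$, where
\begin{align*}
D(x)&=\tfrac12\sup_\tau\{A(\tau)+2L\tau(x)\}+\tfrac12\sup_\pi\{A(\pi)-2L\pi(x)\}\\
&=\sup_{\tau,\pi}\Big\{\tfrac12\big(A(\tau)+A(\pi)\big)+L\,|\tau(x)-\pi(x)|\Big\}.
\end{align*}
The absolute value may be inserted because $\tau$ and $\pi$ can be interchanged. Adding the Lipschitz inequalities at two observations $z,z'$ gives
\[
\big[A(\tau)+\ell_\tau(z)-\ell_\tau(z')\big]+\big[A(\pi)+\ell_\pi(z')-\ell_\pi(z)\big]\le D(x)+D(x').
\]
Take suprema over $\tau$ and $\pi$, and let $z,z'$ be independent copies of $z_1$. Each of the two suprema has expectation at least the left side of \eqref{eq-exchange}, as we see by moving the average over the subtracted observation inside it. This proves the claim.

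\textbf{One pass.} For $0\le k\le n$, define
\[
\Phi_k=\E\Big[\sup_\tau\Big\{\sum_{i\le k}\bar\ell_\tau(z_i)+2L\sum_{i>k}\sigma_i\tau(x_i)\Big\}\ \Big|\ z_1,\dots,z_k\Big].
\]
Then $\Phi_0\le nL\,\Rad(\Pol)$ and $\Phi_n=n\sup_\tau(\hat v_\tau-\E\hat v_\tau)$. Fix $z_1,\dots,z_{k-1}$. Apply \eqref{eq-exchange} conditionally, with $A$ the sum of the terms with $i\ne k$, which is independent of $(z_k,\sigma_k)$. This shows that the mean of $\Phi_k$ over $z_k$ is at most $\Phi_{k-1}$. Changing $z_k$ moves each expression in braces by at most $2B$, so $\Phi_k$ ranges over an interval of length at most $2B$.

If $U$ lies in such an interval, the second derivative of $\lambda\mapsto\log\E e^{\lambda U}$ is the variance of a law on that interval, and hence at most $B^2$. Thus $\log\E e^{\lambda U}\le\lambda\E U+\lambda^2B^2/2$, which is Hoeffding's lemma \cite{h63}. For $\lambda>0$ we obtain
\[
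\E\big[e^{\lambda\Phi_k}\mid z_1,\dots,z_{k-1}\big]\le e^{\lambda\Phi_{k-1}+\lambda^2B^2/2}.
\]
Iterate over $k$ and apply Markov's inequality with $\lambda=\epsilon/B^2$:
\[
\Prob\Big(\sup_\tau(\hat v_\tau-\E\hat v_\tau)>L\,\Rad(\Pol)+\epsilon\Big)\le e^{-n\lambda\epsilon+n\lambda^2B^2/2}=e^{-n\epsilon^2/(2B^2)}.
\]
The right side is $\delta/2$ when $\epsilon=B\sqrt{2\log(2/\delta)/n}$. The same argument applies to $-\ell_\tau$. A union bound and the identity $\E\hat v_\tau-V_\tau=\Bias(\tau)$ finish the proof.
\end{proof}

\subsection{Regret: Proof of Corollary \ref{cor-regret}}\label{pf-regret}

\begin{proof}
The bounds in Appendix~\ref{pf-bias} give $|g|\le M_y(4/\rho^2+\bar G/2)$. Assumption~\ref{a6} is case (i) of Corollary~\ref{cor-overlap}, so \eqref{eq-gamma} holds with the common $\rho$. The identity in \eqref{eq-bias} therefore yields
\[
\sup_{\tau\in\Pol}|\Bias(\tau)|\le M_y\Big(\frac5{\rho^2}+\frac{\bar G}2\Big)h^2\int u^2|K(u)|\,du .
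\]
Since $\hat v_{\hat\tau}\le\hat v_{\tau^*}$, we have $0\le V_{\hat\tau}-V_{\tau^*}\le2\sup_\tau|V_\tau-\hat v_\tau|$. Now apply Theorem~\ref{thm-opt}.
\end{proof}

\end{document}
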